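\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\veps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fd}{\mathbb{F}_d}
\newcommand{\kmed}{\textsc{$k$-median}\xspace}
\newcommand{\kmean}{\textsc{$k$-means}\xspace}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\collapse}{\mathsf{NP}\subseteq\mathsf{coNP/poly}}

\title{Universal Weak Coresets and the Compression Threshold\\ for Balanced Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

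\begin{document}
\maketitle

\begin{abstract}
A universal weak coreset, introduced by Jaiswal and Kumar, replaces a metric clustering instance by $\poly(k)$ clients and $\poly(k)$ candidate centers. It is built without knowing the constraints on the clusters, and it loses a factor $3+\veps$ for $k$-median. One might expect to lose less by (i) reading the constraints before compressing, or (ii) allowing the summary to be an arbitrary string. We prove that neither helps for balanced $k$-median, where each cluster has its own size bounds, and that this is so in \emph{every} family of metric spaces. Each family has a threshold $\rho\in[1,3]$, given by a shattering condition. For every ratio above $\rho$, we construct universal weak coresets of size polynomial in $k$. For every ratio below $\rho$, no polynomial-time algorithm can compress an instance with $n$ points even to $n^{1-\delta}\cdot\poly(k)$ bits, unless $\collapse$. The lower bound covers randomized and interactive compression. In particular, the threshold for polynomial-size lossy compression of balanced $k$-median in general metrics is exactly $3$. When every client is a candidate center, it is exactly $2$ for $k$-median and $4$ for $k$-means. For $k$-means with label constraints it is exactly $9$.
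\end{abstract}

\section{Introduction}
In center-based clustering we are given a set $X$ of clients and a set $F$ of facilities in a metric $D$, with $n$ points in all. We must choose $k$ distinct centers $c_1,\dots,c_k\in F$ and a partition $X_1,\dots,X_k$ of $X$ that minimize
\[
\sum_{i=1}^k\sum_{x\in X_i}D(x,c_i)^z .
\]
The case $z=1$ is \kmed and the case $z=2$ is \kmean. In the \emph{balanced} version, the input also contains bounds $l_i,u_i$, and we require $l_i\le |X_i|\le u_i$. When $k$ is much smaller than $n$, a standard approach is to shrink the instance in polynomial time and then run an expensive solver on what remains. This paper determines how much accuracy the first step must lose.

Clients can be compressed with almost no loss. There are weighted sets of $\poly(k\log n/\veps)$ clients that preserve, within $1\pm\veps$, the cost of every center set under all size constraints \cite{cl19,bfs21}. The difficulty lies with the facilities. Jaiswal and Kumar \cite{jk23} compress both sides with a \emph{universal weak coreset}. This is a pair $(J,S)$, where $J\subseteq F$ contains good centers for any target clustering and $S$ summarizes the clients with respect to centers in $J$. In general metrics they obtain size $\poly(k/\veps)$ with ratios $3+\veps$ for \kmed and $9+\veps$ for \kmean. The ratios become $2+\veps$ and $4+\veps$ when $X\subseteq F$. Balanced clustering is their first application. They ask whether the factor $3$ can be lowered, and whether better factors are possible in a particular space, the Ulam metric.

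A lower bound for universal weak coresets would answer only part of the underlying question. These summaries work under two handicaps: they do not see the constraints, and they consist of input points. A user with one instance to solve has neither handicap. For that user a perfect summary always exists, namely the $k$ optimal centers, so only computation can be an obstacle. There are also reasons to expect that such a user can beat $3$. Unconstrained \kmed has a polynomial-time approximation with ratio below $2$ \cite{buhai26}, and ratio $1+2/e+\veps$ is achievable in FPT time \cite{cgkll19}.

\paragraph{The compression threshold}
We show that removing the two handicaps gains nothing. Say that a set of points is \emph{$\lambda$-shattered} if, for some radius $r$, each of its subsets lies within distance $r$ of a point whose distance to the remaining members exceeds $\lambda r$. For a family $\cM$ of metric spaces, let $\rho(\cM)$ be the infimum of the $\lambda>1$ for which the $\lambda$-shattered sets in $\cM$ have bounded size.

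\medskip\noindent
\underline{Informal result}: {\it Let $\cM$ be any family of metric spaces. If $\alpha>\rho(\cM)$, then \kmed in $\cM$ has efficiently constructible $\alpha$-universal weak coresets of size $k^{O(1)}$. If $\alpha<\rho(\cM)$, then balanced \kmed in $\cM$ has no $\alpha$-approximate compression to $n^{1-\delta}k^{O(1)}$ bits for any $\delta>0$, unless $\collapse$. For general metrics, $\rho=3$.}

\medskip
Keeping every facility and compressing only the clients gives ratio $1+\veps$ with $n\cdot\poly(k)$ bits, up to logarithmic factors. So the best exponent of $n$ falls from $1$ to $0$ at the single ratio $\rho(\cM)$. We also show that the other three constants of \cite{jk23} are exact compression thresholds: $2$ and $4$ for balanced clustering with $X\subseteq F$, and $9$ for \kmean with labels.

\paragraph{Why knowing the constraints does not help}
Our hard instances have a few heavily populated \emph{sites}. All clusters but one are large, and in any cheap solution their prescribed sizes must be packed almost exactly into the sites. We design the sizes so that a packing encodes a string $y$ together with a proof that $y$ belongs to an NP-complete language. The packing leaves a few clients over, and their positions spell a codeword of $y$. These clients form the last cluster. The remaining facilities form a list of strings, each facility being close to the positions of its own codeword. The last cluster therefore has a good center exactly when the list contains a yes-instance. The number of clusters depends on the length of the strings and not on how many there are. A compression algorithm can read the constraints, but deciding which facilities they make useful means solving the instances on the list.

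\paragraph{Related work}
Weak coresets originate in \cite{fms07}. Candidate centers that serve every target clustering were developed in \cite{dx15,bjk18,gjk20}, and client coresets for constrained problems in \cite{cl19,bfs21,focs22} and recently in \cite{pssw26}. Universal weak coresets \cite{jk23} combine these two lines. Information-theoretic lower bounds for a relaxed notion of client coreset, based on set families with small intersections, appear in \cite{pss26}.

Lossy kernels are due to Lokshtanov, Panolan, Ramanujan and Saurabh \cite{lprs17}, who derive lower bounds from gap compositions and the results of \cite{fs11,dvm14}. We follow that framework and handle randomness by adapting arguments of Drucker \cite{drucker15} and Dell \cite{dell14}. The closest kernelization result for clustering is the $2$-approximate kernel of \cite{bfgps21} for equal-size clusters, whose parameter is the cost of the solution. For the parameter $k$, the best earlier lower bound we know for \kmed is $1+2/e$, inherited from FPT inapproximability under Gap-ETH \cite{cgkll19}. Our instances are easy for FPT algorithms, so the bound here has a different source.

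Both directions of our theorem use the disambiguation theorem of Alon, Hanneke, Holzman and Moran \cite{ahhm21}. The idea of using it to obtain uniform convergence with no loss in the shattering scale is from Aiyer, Mansour, Moran, Shao and Waknine \cite{ammsw26}. Lemma~\ref{lem:sample} is a multiplicative form of their argument.

\paragraph{Organization}
Section~\ref{sec:defs} defines the models of compression and the number $\rho(\cM)$. Section~\ref{sec:upper} constructs coresets above the threshold. Section~\ref{sec:lower} proves the lower bound and states the main theorem. Section~\ref{sec:apps} treats specific metrics, \kmean, and labels. Two lemmas of Section~\ref{sec:lower} are proved in the appendix.

\section{Weak Coresets and Compression}\label{sec:defs}
We write $[k]=\{1,\dots,k\}$ and $n=|X|+|F|$. Clients are unweighted and distances are rational. Several clients or facilities may share a location. As in \cite{gjk20}, a solution uses $k$ \emph{distinct} members of $F$. The bounds $l_i,u_i$ are integers, and we consider only instances that have a feasible solution. The sizes are \emph{prescribed} if $l_i=u_i$ for all $i$. For given centers, an optimal feasible partition is found by min-cost flow.

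For a weighted set $S$, a tuple $C=(c_1,\dots,c_k)$ and a vector $\Gamma=(t_1,\dots,t_k)$, let $\cost_z(S,C,\Gamma)$ be the least cost of a fractional assignment of $S$ that sends weight $t_i$ to $c_i$. The next definition is that of \cite{jk23}, with the additive $\veps$ absorbed into $\alpha$.

\begin{definition}[$\alpha$-Universal Weak Coreset]\label{def:uwc}
A random pair $(J,S)$, with $J\subseteq F$ and $S$ a weighted subset of $X$, is an $\alpha$-universal weak coreset of $(X,F,k)$ if, for each fixed fractional assignment $\sigma$ of $X$ to $k$ clusters, the following hold with probability at least $0.99$.
\begin{enumerate}
\item[(A)] The minimum of $\sum_{i,x}\sigma(x,i)D(x,c_i)^z$ over distinct $c_1,\dots,c_k\in J$ is at most $\alpha$ times the minimum over distinct $c_1,\dots,c_k\in F$.
\item[(B)] $\cost_z(X,C,\Gamma)\in(1\pm\veps)\cost_z(S,C,\Gamma)$ for all center tuples $C$ from $J$ and all $\Gamma$.
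\end{enumerate}
Its size is $|J|+|S|$.
\end{definition}

An \emph{$\alpha$-approximate polynomial compression} \cite{lprs17} consists of two polynomial-time algorithms. The first maps the input to an instance of some optimization problem with $k^{O(1)}$ bits. The second lifts any $\beta$-approximate solution of that instance to an $\alpha\beta$-approximate solution of the input. We allow randomization, with failure probability $1/3$. Our lower bounds hold in the following more permissive model, a randomized version of the one in \cite{dvm14}.

\begin{definition}[$\alpha$-Protocol]
A randomized polynomial-time algorithm holds the whole instance, including the constraints. It exchanges self-delimiting messages with a deterministic, computationally unbounded helper, who sees only these messages. This is an $\alpha$-protocol if, with probability at least $2/3$, the algorithm outputs a number in $[\opt,\alpha\cdot\opt]$. Its \emph{cost} is the maximum total number of bits that the algorithm sends. The replies are free.
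\end{definition}

A compression gives a protocol: send the small instance, receive an optimal solution, lift it, and output its cost. We now define the quantity that governs all three models.

\begin{definition}[Shattering Threshold]
Let $\lambda>1$. A set $Y\subseteq X$ is $\lambda$-shattered by $F$ if there is an $r>0$ such that for every $P\subseteq Y$ some $f\in F$ satisfies
\[
D(y,f)\le r\quad(y\in P),\qquad D(y,f)>\lambda r\quad(y\in Y\setminus P).
\]
Let $\dim_\lambda(X,F)$ be the supremum of the sizes of such sets. For a family $\cM$ of metric spaces, put
\[
\rho(\cM)=\inf\Big\{\lambda>1:\ \sup_{M\in\cM}\dim_\lambda(M,M)<\infty\Big\}.
\]
\end{definition}

Two members of a $\lambda$-shattered set are at distance more than $(\lambda-1)r$ and at most $2r$. Hence $\dim_3\le1$ always, and $1\le\rho(\cM)\le3$.

Distances in $\cM$ may be irrational, so inputs must be allowed some rounding. An \emph{$\cM$-instance} is an instance for which there are $M\in\cM$, a scale $c>0$ and a map $\varphi:X\cup F\to M$ with
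\[
c\,D_M(\varphi(x),\varphi(y))\le D(x,y)\le(1+1/n)\,c\,D_M(\varphi(x),\varphi(y))\qquad(x\in X,\ y\in X\cup F).
\]
Distances between two facilities do not enter the objective and are restricted only by the triangle inequality. For each $\lambda>\rho(\cM)$, the number $\dim_\lambda(X,F)$ is bounded over all $\cM$-instances. Indeed, fix $\lambda'\in(\rho(\cM),\lambda)$. Once $n$ is large, $\varphi$ maps a $\lambda$-shattered set injectively to a $\lambda'$-shattered set.

A summary with few points may still need many bits. The next theorem shows that this is no obstacle. It also covers the \emph{labeled} problem, in which each client has one of $m$ labels and the input prescribes the number $t_{i,j}$ of clients of label $j$ in cluster $i$.

\begin{theorem}\label{thm:bits}
Let $z\in\{1,2\}$. Suppose that, on some class of instances, a set $J$ of size $k^{O(1)}$ with property (A) can be computed in randomized polynomial time. Then for every $\alpha'>\alpha$ the balanced problem on this class has an $\alpha'$-approximate polynomial compression. The same holds for the labeled problem, with $(k+m)^{O(1)}$ bits.
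\end{theorem}
\begin{proof}
Let $\ell\ge n$ be the length of the input. Property (A), applied to an optimal partition, shows that $J$ contains the centers of an $\alpha$-approximate solution. If $|J|^k\le\ell$, we find such a solution in polynomial time by enumeration, and a trivial instance serves as the compression. So assume $\log\ell<k\log|J|$.

We use the coreset of \cite[Theorem~1.1 and Section~3.1]{bfs21}. With probability $1-1/n$, it gives a weighted set $S$ of $m\cdot\poly(k\log n/\veps)$ clients that preserves within $1\pm\veps$ the cost of every center tuple under every integer matrix $(t_{i,j})$. Each weight is a ratio of two integers of size at most $n$. Output these weights, the labels, the constraints, and the distances between $S$ and $J$, with positive distances rounded up to powers of $1+\veps$. Each exponent takes $O(\log(\ell/\veps))$ bits, so the output has the required length. The value of a tuple from $J$ in the new instance is its least cost over the integer size vectors allowed by the constraints. This is within $1\pm O(\veps)$ of its true value, so the lifting algorithm keeps the tuple.
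\end{proof}

The same encoding with $J=F$ gives a $(1+\veps)$-protocol of cost $n\cdot\poly(k\log\ell)$ for the balanced problem in every metric.

\section{Coreset Construction Above the Threshold}\label{sec:upper}
In this section $z=1$. A set $\cH\subseteq\{0,1,*\}^Y$ of partial functions \emph{shatters} $Y'\subseteq Y$ if every element of $\{0,1\}^{Y'}$ is the restriction of a member of $\cH$. We use the following quasipolynomial form of the Sauer--Shelah lemma.

\begin{theorem}[\cite{ahhm21}]\label{thm:dis}
Let $Y$ be finite, and suppose $\cH\subseteq\{0,1,*\}^Y$ shatters no set of more than $v\ge1$ points. There is a set $\overline{\cH}\subseteq\{0,1\}^Y$ with $\ln|\overline{\cH}|=O(v\ln^2(|Y|+2))$ such that each $h\in\cH$ agrees with some $\bar h\in\overline{\cH}$ wherever $h\ne *$.
\end{theorem}

\noindent{\bf A single cluster:}
Write $D_f(x)=D(x,f)$. For a distribution $\mu$ and a tuple $T$ of clients, $\mu(g)$ and $T(g)$ denote the mean and the empirical mean of a function $g$. We identify sets with their indicator functions.

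\begin{lemma}\label{lem:sample}
For all $v\ge1$ and $\veps>0$ there is a $q$ with the following property. Let $1<\lambda\le3$ and $\dim_\lambda(X,F)\le v$. Let $\mu$ be a distribution on $X$, let $o\in F$, and let $T$ consist of $q$ independent samples from $\mu$. With probability at least $1/2$, every $f\in F$ with $T(D_f)\le T(D_o)$ satisfies $\mu(D_f)\le(\lambda+\veps)\mu(D_o)$.
\end{lemma}
\begin{proof}
If $\mu(D_o)=0$, every such $f$ is at the location of $o$. Otherwise scale so that $\mu(D_o)=1$. For a constant $K$ chosen below, let $X_0=\{x:D_o(x)\le K\}$, so that $\mu(X\setminus X_0)\le1/K$. Let $F_0=\{f:D(f,o)\le8\}$. For $f\in F_0$, put $u_f=D_f\cdot 1_{X_0}$, which takes values in $[0,K+8]$. Define
\[
Z_1=\max_{f\in F_0}\big(\mu(u_f)-\lambda T(u_f)\big)^+,\qquad Z_2=|T(u_o)-\mu(u_o)|,\qquad Z_3=T(X\setminus X_0).
\]
Then $\E Z_2\le K/\sqrt q$ and $\E Z_3\le1/K$. To bound $Z_1$, we start from
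\[
\mu(u_f)-\lambda T(u_f)\le\int_0^{K+8}\Big(\mu(u_f>t)-T(u_f>t/\lambda)\Big)\,dt .
\]
Fix $t>0$. By Jensen's inequality, the expected maximum over $f$ of the positive part of the integrand can only grow if we replace $\mu$ by an independent copy $T'$ of $T$. Condition on the $q$ unordered pairs formed by corresponding entries of $T$ and $T'$. Let $Y$ be the set of these entries that lie in $X_0$. Each $f$ defines a partial function on $Y$, equal to $0$ where $D_f\le t/\lambda$ and to $1$ where $D_f>t$. This class shatters at most $v$ points. Theorem~\ref{thm:dis} gives $\exp(O(v\ln^2q))$ subsets $H\subseteq Y$ such that each $f$ has an $H$ with $Y\cap\{u_f>t\}\subseteq H\subseteq\{u_f>t/\lambda\}$. For this $H$,
\[
T'(u_f>t)-T(u_f>t/\lambda)\le T'(H)-T(H).
\]
Under the conditioning, the right side is an average of $q$ independent symmetric variables in $[-1,1]$. The sub-Gaussian maximal inequality bounds the expected maximum of its positive part by $O(\sqrt{v/q}\,\ln q)$. Integrating over $t$ gives $\E Z_1=O((K+8)\sqrt{v/q}\,\ln q)$.

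Let $Z=Z_1+3Z_2+24Z_3+8/K$. Choose $K$, and then $q$, so that $\E Z\le\veps/4$. By Markov's inequality, with probability at least $1/2$ we have both $Z\le\veps$ and $T(D_o)\le4$. Assume this, and let $T(D_f)\le T(D_o)$. Then $D(f,o)\le T(D_f)+T(D_o)\le8$. So $f\in F_0$, and $|D_f-D_o|\le8$ everywhere. It follows that $T(u_f)\le T(u_o)+8Z_3$, and
\begin{align*}
\mu(D_f)&\le\mu(u_f)+1-\mu(u_o)+8/K\\
&\le\lambda\big(\mu(u_o)+Z_2+8Z_3\big)+Z_1+1-\mu(u_o)+8/K\ \le\ \lambda+Z .
\end{align*}
The last step uses $\mu(u_o)\le1$ and $1<\lambda\le3$.
\end{proof}

\noindent{\bf Constructing $J$:}
We cannot sample from an unknown cluster. As in \cite{bjk18,gjk20}, we simulate such samples by distance sampling, and we keep $k$ candidates at a time so that the centers can be made distinct. Let $q$ be as in Lemma~\ref{lem:sample}, and put $h=\lceil\log_2(400k)\rceil$ and $N=\lceil400k^2qh/\veps\rceil$.
\begin{enumerate}
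\item Compute a constant-factor solution $Q\subseteq X$ of unconstrained \kmed with centers in $X$ \cite{arya04}. Let $\Phi=\sum_xD(x,Q)$.
\item Draw $kqhN$ independent clients with probabilities $p(x)=D(x,Q)/\Phi$, or none if $\Phi=0$. Let $Y$ consist of these clients and $Q$.
\item For each $T\in Y^q$, let $J_T$ be the $k$ facilities with the smallest values of $T(D_f)$. Output $J=\bigcup_TJ_T$.
\end{enumerate}
For fixed $v$ and $\veps$, this takes polynomial time and gives $|J|=k^{O(1)}$.

\begin{theorem}\label{thm:J}
If $1<\lambda\le3$ and $\dim_\lambda(X,F)\le v$, then for each assignment $\sigma$ the set $J$ satisfies (A) with $\alpha=\lambda+O(\veps)$, with probability at least $0.995$.
\end{theorem}
\begin{proof}
Let $o_1,\dots,o_k$ be optimal distinct centers for $\sigma$, and let $\Lambda$ be their cost. Moving each $o_i$ to its nearest client shows that $\Phi=O(\Lambda)$. Consider a cluster of weight $W_i=\sum_x\sigma(x,i)>0$, and let $\mu_i=\sigma(\cdot,i)/W_i$. Obtain $\nu_i$ from $\mu_i$ by moving each client $x$ with $D(x,Q)\le\veps\Phi/(kW_i)$ to a nearest point of $Q$. Then
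\begin{equation}\label{eq:move}
W_i\,|\mu_i(D_f)-\nu_i(D_f)|\le\veps\Phi/k\qquad(f\in F).
\end{equation}
Every $x\notin Q$ in the support of $\nu_i$ satisfies $\nu_i(x)\le1/W_i\le(k/\veps)p(x)$.

For the analysis, we turn a block of $N$ draws of Step~2 into one sample from $\nu_i$. Accept a draw $x\notin Q$ with probability $\veps\nu_i(x)/(kp(x))$. An accepted draw has the law of $\nu_i$ conditioned on $X\setminus Q$. Now take an independent sample from $\nu_i$. If it is outside $Q$, replace it by the first accepted draw, provided there is one. The result has law $\nu_i$. With $\theta=\nu_i(X\setminus Q)$, it lies outside $Y$ with probability at most $\theta e^{-\veps\theta N/k}\le k/(\veps N)$.

Use disjoint blocks to form $h$ independent $q$-tuples for each cluster. All entries lie in $Y$, except with probability $1/400$. Each cluster has a tuple $T_i$ that satisfies the conclusion of Lemma~\ref{lem:sample} for $(\nu_i,o_i)$, except with total probability $k2^{-h}\le1/400$.

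First set $c_i=o_i$ whenever $o_i\in J$. For each remaining cluster of positive weight, in turn, take an unused $c_i\in J_{T_i}$. One exists because $|J_{T_i}|=k$, and it satisfies $T_i(D_{c_i})\le T_i(D_{o_i})$ because $o_i\notin J_{T_i}$. Give the remaining clusters of weight zero any unused members of $J$. In all cases of positive weight, $\nu_i(D_{c_i})\le(\lambda+\veps)\nu_i(D_{o_i})$. By \eqref{eq:move}, the total cost is at most $(\lambda+\veps)(\Lambda+\veps\Phi)+\veps\Phi=(\lambda+O(\veps))\Lambda$.
\end{proof}

\noindent{\bf Constructing $S$:}
For any given $J$, a weighted set of $\poly(k/\veps)\cdot\log(2|J|)$ clients with property (B) can be computed in randomized polynomial time, with any desired constant failure probability. This is \cite[Theorems~3 and~4]{jk23}, which rest on \cite{focs22}. We use it unchanged.

\section{Lower Bound Construction}\label{sec:lower}
Fix a family $\cM$ and a ratio $1\le\alpha<\rho(\cM)$. Choose $\lambda<\rho(\cM)$ and $\veps>0$ with $\alpha<(1-\veps)\lambda$. We build the metric and the cluster sizes separately, and then combine them.

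\medskip\noindent{\bf Constructing the metric:}
We need a set $V$ of \emph{sites} and, for each $P\subseteq V$, an \emph{outer point} $f_P$, with the following properties for a constant $\gamma\in(0,1]$.
\begin{enumerate}
\item[(M1)] $D(v,f_P)\le1$ for $v\in P$, and $D(v,f_P)\ge\lambda$ for $v\in V\setminus P$.
\item[(M2)] Each site is at distance at least $\gamma$ from every other site and from every outer point.
\end{enumerate}
Shattering gives (M1) at once. However, a reduction must write down the distances to $f_P$, and there are exponentially many sets $P$. The next lemma finds a shattered set whose distances have a short description.

\begin{lemma}\label{lem:metric}
Let $\gamma=(\lambda-1)/3$, let $N\ge2$, and let $\eta\le\gamma/2$ be the reciprocal of a positive integer. Some rescaled member of $\cM$ contains $N$ sites and outer points that satisfy (M1) and (M2), with all distances from sites at most $3$, and with the following further property. When $D(v,f_P)$ is rounded up to a multiple of $\eta$, the result is a fixed number $a_0$ if $v\in P$, and a fixed number $a_1$ if $v\notin P$.
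\end{lemma}
\begin{proof}
Since $\lambda<\rho(\cM)$, we may take an arbitrarily large finite $\lambda$-shattered set $Y\cup\{y_0\}$, scaled so that $r=1$. For $A\subseteq Y$, let $g_A$ be the witness for $A\cup\{y_0\}$. Going through $y_0$ shows that $D(y,g_A)\le3$ for all $y\in Y$.

Consider all pairs $(a,a')$ of multiples of $\eta$ with $0\le a\le1$ and $\lambda<a'\le3$. Let $h_A^{a,a'}(y)$ be $0$ if $D(y,g_A)$ rounds up to $a$, let it be $1$ if this distance rounds up to $a'$, and let it be $*$ otherwise. Suppose that none of the classes $\{h_A^{a,a'}:A\subseteq Y\}$ shatters $N$ points. Apply Theorem~\ref{thm:dis} to each class to obtain total functions $\bar h_A^{a,a'}$. Then
\[
y\in A\iff\text{there is an $a$ such that }\bar h_A^{a,a'}(y)=0\text{ for all }a' .
\]
Indeed, if $y\in A$, take $a$ to be the rounded distance. If $y\notin A$, taking $a'$ to be the rounded distance gives the value $1$ for every $a$. So the total functions determine $A$, and $2^{|Y|}\le\exp(O(\eta^{-2}N\ln^2|Y|))$. This is false for large $|Y|$.

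Hence some pair $(a_0,a_1)$ has a class that shatters a set $V$ of $N$ points. Choose the points $f_P$ among the $g_A$ accordingly. Property (M1) holds because each $D(y,g_A)$ is either at most $1$ or more than $\lambda$. Two sites are more than $\lambda-1$ apart and both are within $a_0$ of $f_V$, so $a_0>(\lambda-1)/2$. Thus every distance from a site to an outer point exceeds $a_0-\eta\ge\gamma$, which proves (M2).
\end{proof}

Store $a_0$, $a_1$ and the distances between sites, rounded up to multiples of $\eta$. This takes $O(N^2\log(1/\eta))$ bits. Given any list of sets $P$, join each site to the other sites and to the listed outer points by edges of the rounded lengths, and take shortest paths. The resulting metric satisfies (M1) and (M2). Its distances from sites are at least the true ones and exceed them by a factor of at most $1+\eta/\gamma$. Placing clients at sites therefore gives an $\cM$-instance whenever $n\le\gamma/\eta$.

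\medskip\noindent{\bf Forcing a packing:}
Our instances have the following form. Fix an integer $d\ge1$ and put $B=\lceil12/\gamma\rceil d$. Site $v$ holds $Bb_v$ clients, where $b_v$ is a positive integer. Facilities lie at sites and at outer points. We number the clusters $0,\dots,k-1$ and prescribe their sizes. Cluster $0$ has size $d$. Each \emph{large} cluster $i\ge1$ has size $B\tau_i-e_i$, where $\tau_i$ is a positive integer and $e_i\in\{0,1\}$. We require $\sum_i\tau_i=\sum_vb_v$ and $\sum_ie_i=d$, so that the sizes add up to $|X|$.

A \emph{packing} is a map $\pi$ from the large clusters to $V$ such that $\sum_{i:\pi(i)=v}\tau_i=b_v$ for all $v$. A client is \emph{displaced} if it is at positive distance from its center.

\begin{lemma}\label{lem:rigid}
Suppose that a solution displaces at most $9d/\gamma$ clients. Then every large cluster is centered at a site, and these sites form a packing. Moreover, the \kmed cost of the solution is at least $\sum_{i\ge1}e_iD(c_i,c_0)$.
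\end{lemma}
\begin{proof}
A large cluster has at least $B-1>9d/\gamma$ clients, so it cannot be centered at an outer point. Consider the large clusters centered at $v$. They receive at most $9d/\gamma$ clients from other sites, and they miss at most $9d/\gamma+d$ of the clients at $v$. Hence
\[
\Big|B\sum_{i\ge1:\,c_i\text{ at }v}\tau_i-Bb_v\Big|\le 9d/\gamma+2d<B .
\]
The left side is a multiple of $B$, so it is zero. For the last claim, a client $x$ in cluster $i$ pays at least $D(x,c_0)-D(c_i,c_0)$. The sum of these bounds is
\[
\sum_vBb_vD(v,c_0)-\sum_{i\ge1}(B\tau_i-e_i)D(c_i,c_0)=\sum_{i\ge1}e_iD(c_i,c_0).\qedhere
\]
\end{proof}

This already gives an unconditional bound when the sizes are not known in advance.

\begin{theorem}\label{thm:uncond}
For every large $k$ there is an $\cM$-instance $(X,F,k)$ on which every $\alpha$-universal weak coreset for \kmed has expected size $2^{\Omega(k)}$. This holds even if $J$ is only required to contain an $\alpha$-approximate solution for each vector of prescribed sizes, with probability $0.99$ each.
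\end{theorem}
\begin{proof}
Take $V=[k-1]$, with one facility at each site and $b_j=\tau_j=j$. Form $d=\lfloor(k-1)/R\rfloor$ disjoint groups of $R=\lceil2/\veps\rceil$ sites. By the Gilbert--Varshamov bound, there are $2^{\Omega(k)}$ sets $P$, each with one site from every group, any two of which share at most $\veps d$ sites. Put a facility at $f_P$ for each of these sets, and choose $\eta\le\gamma/n$.

For one such $P$, prescribe the sizes with $e_j=1$ exactly for $j\in P$. The optimum is at most $d$. A solution of cost at most $\alpha d$ satisfies Lemma~\ref{lem:rigid}. The only packing is the identity, so the large clusters use all the site facilities, and $c_0=f_{P'}$ for some $P'$. If $P'\ne P$, the cost is at least $(1-\veps)\lambda d>\alpha d$. Hence each $f_P$ belongs to $J$ with probability at least $0.99$.
\end{proof}

\noindent{\bf Constructing the sizes:}
In Theorem~\ref{thm:uncond}, the sizes reveal which facility is needed. We now give a single vector of sizes that admits many packings, so that it is NP-hard to tell whether a given facility is useful. For a prime $d$, a string $y\in\{0,1\}^s$ and $p\in\Fd$, write $y(p)=\sum_{j=1}^sy_jp^{j-1}\in\Fd$. Two distinct strings take the same value at fewer than $s$ points $p$.

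\begin{lemma}\label{lem:sizes}
Let $L\in\NP$. Given $s$, one can compute the following in time $\poly(s)$:
\begin{itemize}
\item a prime $d\ge s/\veps$, and a set $V$ containing distinct \emph{ports} $v_{p,a}$ for $p,a\in\Fd$;
\item positive integers $(b_v)_{v\in V}$ and $\tau_1,\dots,\tau_{3|V|}$ of magnitude $\poly(s)$, with $\sum_vb_v=\sum_i\tau_i$;
\item disjoint sets $I_p\subseteq[3|V|]$ with distinguished elements $i_p\in I_p$, for $p\in\Fd$.
\end{itemize}
Every packing $\pi$ sends exactly three indices to each site, and maps each $I_p$ bijectively onto $\{v_{p,a}:a\in\Fd\}$. For every packing there is a $y\in L\cap\{0,1\}^s$ with
\begin{equation}\label{eq:spell}
\pi(i_p)=v_{p,y(p)}\qquad\text{for all }p\in\Fd .
\end{equation}
Conversely, every $y\in L\cap\{0,1\}^s$ satisfies \eqref{eq:spell} for some packing.
\end{lemma}

The proof is in Appendix~\ref{app:sizes}. Fix an NP-complete language $L$. For a nonempty set $A\subseteq\{0,1\}^s$, define an instance $\cI(A)$ of the form above as follows. Use the sites and numbers of Lemma~\ref{lem:sizes}, and set $e_i=1$ exactly for the $d$ indices $i_p$. Put three facilities at each site. For each $y\in A$, put one facility $f_y$ at the outer point of the set $P_y=\{v_{p,y(p)}:p\in\Fd\}$. Then
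\[
k=3|V|+1=\poly(s),\qquad n=|A|+\poly(s).
\]

\begin{lemma}\label{lem:gap}
If $A\cap L\ne\emptyset$, then $\opt(\cI(A))\le d$. Otherwise $\opt(\cI(A))\ge(1-\veps)\lambda d$.
\end{lemma}
\begin{proof}
Let $y\in A\cap L$ and take a packing that satisfies \eqref{eq:spell}. Center the large clusters accordingly and fill them with clients from their own sites. One client is left at each site of $P_y$. Assigning these to $f_y$ costs at most $d$.

Now let $A\cap L=\emptyset$. Since $\lambda\le3$, it suffices to consider a solution of cost at most $3d$. By (M2), Lemma~\ref{lem:rigid} applies. The resulting packing satisfies \eqref{eq:spell} for some $y\in L$, and it uses all three facilities at every site. Therefore $c_0=f_{y'}$ for some $y'\in A$, and $y'\ne y$. Fewer than $s\le\veps d$ sites of $P_y$ belong to $P_{y'}$. By Lemma~\ref{lem:rigid} and (M1), the cost is at least $\sum_{v\in P_y}D(v,f_{y'})\ge(1-\veps)\lambda d$.
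\end{proof}

\noindent{\bf Ruling out protocols:}
The last ingredient says that a disjunction of NP-hard instances cannot be compressed. For deterministic protocols it is due to \cite{fs11,dvm14}, and for randomized many-one compression to \cite{drucker15}. A randomized lossy kernel both uses coins and receives a long reply, so we prove the version that we need in Appendix~\ref{app:or}.

\begin{lemma}\label{lem:or}
Let $L$ be a language and let $t=t(s)\ge10^5$ be a polynomial. Suppose that a protocol, whose algorithm may use $\poly(s)$ bits of advice, decides whether $A\cap L\ne\emptyset$ for every $A\subseteq\{0,1\}^s$ with $|A|\le t$. If its error is at most $1/100$ and its cost is at most $t/10^5$, then $L\in\mathsf{coNP/poly}$.
\end{lemma}

We can now put the two directions together.

\begin{theorem}[Main theorem: \kmed in any family of metrics]\label{thm:main}
Let $\cM$ be a family of metric spaces. The following hold for \kmed on $\cM$-instances.
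\begin{enumerate}
\item[(i)] If $\alpha>\rho(\cM)$, an $\alpha$-universal weak coreset of size $k^{O(1)}$ can be constructed in randomized polynomial time, and the balanced problem has an $\alpha$-approximate polynomial compression. The exponents depend on $\cM$ and $\alpha$.
\item[(ii)] If $1\le\alpha<\rho(\cM)$, then $\alpha$-universal weak coresets require size $2^{\Omega(k)}$. Unless $\collapse$, the balanced problem has no $\alpha$-protocol of cost $O(n^{1-\delta}k^c)$ for any constants $\delta>0$ and $c$, even with prescribed sizes.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), choose $\lambda\in(\rho(\cM),\alpha)$, and replace it by $3$ if it exceeds $3$. Then $\dim_\lambda(X,F)$ is bounded on $\cM$-instances. Apply Theorem~\ref{thm:J} with a small enough $\veps$, the construction of $S$, and Theorem~\ref{thm:bits}.

The first claim of (ii) is Theorem~\ref{thm:uncond}. For the second, suppose that such a protocol exists. Taking the median of a constant number of runs reduces its error to $1/100$. Let $t=s^C$ for a large constant $C$. As advice, use the stored distances from Lemma~\ref{lem:metric} with $N=|V|$ and $\eta=2^{-s}$. For large $s$ and $1\le|A|\le t$, the instance $\cI(A)$ is an $\cM$-instance and can be built in polynomial time. By Lemma~\ref{lem:gap} and $\alpha<(1-\veps)\lambda$, an $\alpha$-approximation of its optimum tells us whether $A$ meets $L$. The empty set is answered directly. The cost is $(t+\poly(s))^{1-\delta}\poly(s)$, where the polynomials do not depend on $C$. For large $C$ and $s$, this is at most $t/10^5$. Lemma~\ref{lem:or} now gives $\collapse$.
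\end{proof}

\section{Applications}\label{sec:apps}
We say that a problem has \emph{compression threshold} $\rho$ if two statements hold. For every $\alpha>\rho$, it has an $\alpha$-approximate polynomial compression. For every $1\le\alpha<\rho$ and $\delta>0$, it has no $\alpha$-protocol of cost $n^{1-\delta}k^{O(1)}$, unless $\collapse$.

\subsection{Size constraints in specific metrics}

\begin{theorem}[General metrics]\label{thm:three}
Balanced \kmed in general metrics has compression threshold $3$.
\end{theorem}
\begin{proof}
Let any two sites, and any two outer points, be at distance $2$. Let $D(v,f_P)$ be $1$ for $v\in P$ and $3$ otherwise. This is a metric, and $V$ is $\lambda$-shattered for every $\lambda<3$. Hence $\rho=3$, and Theorem~\ref{thm:main} applies.
\end{proof}

This metric satisfies (M1) and (M2) with $\lambda=3$ and $\gamma=1$, so the reduction needs no rounding here. Shared locations are also unnecessary: raising all zero distances to $1/n$ changes each cost by at most $1$, while $d$ grows with $s$.

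The threshold differs from both of the usual limits of approximation. To see this, use as parameter the sum $\kappa$ of $k$ and the number of distinct client locations. Our instances have $\kappa\le2k$, so the compression threshold is still $3$. In polynomial time no finite ratio is possible unless $\mathsf{P}=\NP$, because deciding whether the optimum is zero includes \textsc{3-Partition} \cite{gj79}. In FPT time, ratio $1+\veps$ is possible. Guess the largest distance $\Delta$ used by an optimal solution, forbid longer assignments, and round the other distances up to powers of $1+\veps$ that are at least $\veps\Delta/n$. The facilities then fall into $O(\veps^{-1}\log(n/\veps))^\kappa$ types, and trying all $k$-tuples of types takes time $g(\kappa,\veps)\cdot n^{O(1)}$ for some function $g$.

\paragraph{Other families}
Every finite metric embeds isometrically in $\ell_\infty$, so $\rho(\ell_\infty)=3$. For $0<\theta\le1$, the family of all snowflaked metrics $D^\theta$ has $\rho=3^\theta$, directly from the definition. Metrics of bounded doubling dimension have $\rho=1$, because the distances within a shattered set lie between $(\lambda-1)r$ and $2r$. Thus every number in $[1,3]$ occurs as a threshold.

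We also have $\rho(\ell_p)=1$ for every fixed $1\le p<\infty$. Otherwise, for some $\lambda>1$, there are arbitrarily long sequences $(y_i),(f_j)$ in a fixed ball with $\|y_i-f_j\|\le1$ for $i\le j$ and $\|y_i-f_j\|\ge\lambda$ for $i>j$. Passing to an ultrapower, which is an $L_p$ space, gives infinite sequences of this kind. The two iterated limits of $\|y_i-f_j\|$ along ultrafilters then differ. This contradicts the theorem of Krivine and Maurey \cite{km81} that these limits agree for bounded sequences in $L_p$. So \kmed in $\ell_p$ has $(1+\veps)$-universal weak coresets of size $k^{O_{p,\veps}(1)}$, in any dimension and for any explicitly listed set $F$. This includes the Hamming and Kendall tau metrics.

\paragraph{Centers at the clients}
When every client is a facility, the large clusters no longer use up the facilities at the sites. The construction then gives exactly the smaller constants of \cite{jk23}.

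\begin{theorem}\label{thm:two}
In general metrics with $X\subseteq F$, the compression threshold is $2$ for balanced \kmed and $4$ for balanced \kmean. The lower bounds hold even if $X=F$, and even if a facility may be used more than once.
\end{theorem}
\begin{proof}
For $X\subseteq F$, a set $J$ of size $\poly(k/\veps)$ with ratio $2^z+\veps$ for each target partition can be computed in randomized polynomial time \cite{gjk20,jk23}. Theorem~\ref{thm:bits} gives the upper bound.

For the lower bound, modify $\cI(A)$ as follows. Let $D(v,f_y)=1$ for $v\in P_y$, and let all other distances between distinct locations be $2$. Take $B=12d$ and $W=|A|$. Multiply all site populations and cluster sizes by $W$. Add one client at each $f_y$, increase the size of cluster $0$ to $(d+1)W$, and set $F=X$. Now $n\le|A|\cdot\poly(s)$. If $A$ meets $L$, the solution in Lemma~\ref{lem:gap}, with the new clients in cluster $0$, costs at most $(d+4)W$.

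Suppose that $A\cap L=\emptyset$, and consider a solution of cost at most $4dW$. It displaces at most $4dW$ clients. A large cluster has more than $4dW+1$ clients, so it is centered at a site. As in Lemma~\ref{lem:rigid}, at each site $v$ we have
\[
WB\,\Big|\sum_{i\ge1:\,c_i\text{ at }v}\tau_i-b_v\Big|\le4dW+(d+1)W+dW<WB .
\]
So the large clusters form a packing, which satisfies \eqref{eq:spell} for some $y\in L$. At each site of $P_y$, at least $W$ clients go either to a large cluster at another site or to $c_0$. Whether $c_0$ is at a site or at an outer point, it is at distance $2$ from all but at most $\veps d$ sites of $P_y$. The cost is therefore at least $2^z(1-\veps)dW$. Since $d$ grows with $s$, Lemma~\ref{lem:or} applies as in Theorem~\ref{thm:main}.
\end{proof}

\subsection{Labeled versions}
The cost bound in Lemma~\ref{lem:rigid} uses the triangle inequality, and it fails for squared distances. A leftover client can move to a site near $c_0$ and send a client from there in its place, paying $2^2+1^2$ instead of $3^2$. Labels allow us to block this exchange.

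\begin{theorem}
With $k+m$ as the parameter, the labeled problem in general metrics has compression threshold $3$ for \kmed and $9$ for \kmean.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:bits} and the set $J$ of \cite{gjk20,jk23}, which has size $\poly(k/\veps)$ and ratio $3^z+\veps$.

For the lower bound, take $\cI(A)$ in the metric of Theorem~\ref{thm:three}, but put $D(v_{p,a},v_{p,a'})=4$ for $a\ne a'$. This is still a metric, because each $f_y$ is at distance $1$ from only one port for each $p$. Give one client at each port $v_{p,a}$ the label $p$, and give all other clients a common extra label. Require exactly one client of label $p$ in cluster $0$ and in each of the $d-1$ clusters of $I_p\setminus\{i_p\}$. All remaining places in the clusters are for the extra label. There are $m=d+1$ labels.

If $A$ meets $L$, the solution in Lemma~\ref{lem:gap} can be chosen to respect the labels, and it costs $d$. Otherwise, consider a solution of cost at most $9d$. As before, it gives a packing for some $y\in L$, and $c_0=f_{y'}$ with $y'\ne y$. The client of label $p$ at $v_{p,y(p)}$ must go to $c_0$ or to a cluster of $I_p\setminus\{i_p\}$. By Lemma~\ref{lem:sizes}, the latter clusters are centered at distance $4$ from it. So this client pays at least $3^z$ whenever $y(p)\ne y'(p)$. The cost is at least $3^z(1-\veps)d$, and Lemma~\ref{lem:or} completes the proof.
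\end{proof}

\subsection{Discussion and Open Problems}
Our lower bounds concern compression. They do not rule out FPT algorithms with ratio below $3$. They show that such an algorithm cannot consist of polynomial-time processing around a summary of polynomial size.

The reduction uses many different cluster sizes, which must be met exactly. It does not apply to uniform capacities or to solutions that may violate the bounds, and the thresholds for those problems may be smaller. Two further cases in general metrics remain open. For balanced \kmean without labels, we know only that the threshold lies in $[4,9]$. For balanced \kmed with reusable facilities, we know only that it lies in $[2,3]$.

Finally, Theorem~\ref{thm:main} reduces the question of \cite{jk23} about the Ulam metric, in the case of an explicitly listed facility set, to finding the shattering threshold of that metric. We have not determined this number.

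{\small
\begin{thebibliography}{99}
\bibitem{ammsw26} S.~Aiyer, Y.~Mansour, S.~Moran, H.~Shao, and T.~Waknine. Scale-sensitive shattering: Learnability and evaluability at optimal scale. arXiv:2605.13684, 2026.
\bibitem{ahhm21} N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran. A theory of PAC learnability of partial concept classes. In \emph{FOCS}, 2021.
\bibitem{arya04} V.~Arya, N.~Garg, R.~Khandekar, A.~Meyerson, K.~Munagala, and V.~Pandit. Local search heuristics for $k$-median and facility location problems. \emph{SIAM J. Comput.}, 33(3), 2004.
\bibitem{bfgps21} S.~Bandyapadhyay, F.~V. Fomin, P.~A. Golovach, N.~Purohit, and K.~Simonov. Lossy kernelization of same-size clustering. arXiv:2107.07383, 2021.
\bibitem{bfs21} S.~Bandyapadhyay, F.~V. Fomin, and K.~Simonov. On coresets for fair clustering in metric and Euclidean spaces and their applications. In \emph{ICALP}, 2021. arXiv:2007.10137.
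\bibitem{bjk18} A.~Bhattacharya, R.~Jaiswal, and A.~Kumar. Faster algorithms for the constrained $k$-means problem. \emph{Theory Comput. Syst.}, 62(1), 2018.
\bibitem{focs22} V.~Braverman, V.~Cohen-Addad, S.~H.-C. Jiang, R.~Krauthgamer, C.~Schwiegelshohn, M.~B. Toftrup, and X.~Wu. The power of uniform sampling for coresets. In \emph{FOCS}, 2022.
\bibitem{buhai26} R.-D. Buhai, V.~Cohen-Addad, H.~Fleischmann, A.~Gupta, A.~Jub\'es Monforte, M.~R. Pittu, M.~Stouras, O.~Svensson, and L.~Vogl. A better-than-2 approximation for $k$-median, Parts I and II. arXiv:2610.18144 and arXiv:2610.17172, 2026.
\bibitem{cgkll19} V.~Cohen-Addad, A.~Gupta, A.~Kumar, E.~Lee, and J.~Li. Tight FPT approximations for $k$-median and $k$-means. In \emph{ICALP}, 2019.
\bibitem{cl19} V.~Cohen-Addad and J.~Li. On the fixed-parameter tractability of capacitated clustering. In \emph{ICALP}, 2019.
\bibitem{dell14} H.~Dell. AND-compression of NP-complete problems: Streamlined proof and minor observations. arXiv:1405.4472, 2014.
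\bibitem{dvm14} H.~Dell and D.~van Melkebeek. Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. \emph{J. ACM}, 61(4), 2014.
\bibitem{dx15} H.~Ding and J.~Xu. A unified framework for clustering constrained data without locality property. In \emph{SODA}, 2015.
\bibitem{drucker15} A.~Drucker. New limits to classical and quantum instance compression. \emph{SIAM J. Comput.}, 44(5), 2015.
\bibitem{fms07} D.~Feldman, M.~Monemizadeh, and C.~Sohler. A PTAS for $k$-means clustering based on weak coresets. In \emph{SoCG}, 2007.
\bibitem{fs11} L.~Fortnow and R.~Santhanam. Infeasibility of instance compression and succinct PCPs for NP. \emph{J. Comput. Syst. Sci.}, 77(1), 2011.
\bibitem{gj79} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{gs86} S.~Goldwasser and M.~Sipser. Private coins versus public coins in interactive proof systems. In \emph{STOC}, 1986.
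\bibitem{gjk20} D.~Goyal, R.~Jaiswal, and A.~Kumar. FPT approximation for constrained metric $k$-median/means. In \emph{IPEC}, 2020. arXiv:2007.11773.
\bibitem{jk23} R.~Jaiswal and A.~Kumar. Universal weak coreset. arXiv:2305.16890, 2023.
\bibitem{km81} J.-L. Krivine and B.~Maurey. Espaces de Banach stables. \emph{Israel J. Math.}, 39(4), 1981.
\bibitem{lprs17} D.~Lokshtanov, F.~Panolan, M.~S. Ramanujan, and S.~Saurabh. Lossy kernelization. In \emph{STOC}, 2017. arXiv:1604.04111.
\bibitem{pss26} M.~Prabhu, C.~Schwiegelshohn, and S.~Shyam. Approximation preserving coresets. arXiv:2606.17316, 2026.
\bibitem{pssw26} M.~Prabhu, C.~Schwiegelshohn, S.~Shyam, and E.~Waingarten. Coresets for capacitated clustering via dual concentration. arXiv:2611.09600, 2026.
\end{thebibliography}}

\appendix
\section{Detailed Proofs}

\subsection{Proof of Lemma~\ref{lem:sizes}}\label{app:sizes}
We follow the classical route from satisfiability through three-dimensional matching to number partitioning \cite{gj79}. We give the construction in full because we need to control all of its solutions. A \emph{constraint} is a set of Boolean variables, exactly one of which must be true.

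\paragraph{From $L$ to constraints}
Choose a prime $d\ge s/\veps$ with $d=O(s/\veps)$. Build a circuit of size $\poly(s)$, with gates of fan-in two, whose inputs are a string $y\in\{0,1\}^s$, a witness, and bits $\xi_{p,a}$ for $p,a\in\Fd$. It accepts if and only if the witness proves $y\in L$ and the bit $\xi_{p,a}$ is $1$ exactly when $a=y(p)$.

For each wire $g$, create variables $g^0,g^1$ and the constraint $\{g^0,g^1\}$. For each gate, create one variable for each of the four rows of its truth table, and a constraint consisting of these four variables. For each of the three wires $g$ of the gate, add the constraint consisting of $g^0$ and the rows in which $g$ has value $1$. This forces $g$ to agree with the chosen row. Add the constraint $\{g^1\}$ for the output wire. Finally, add $K_p=\{\xi_{p,a}^1:a\in\Fd\}$ for each $p$. The solutions of this system correspond exactly to the accepted inputs.

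\paragraph{Three colors}
We transform the system so that constraints have colors in $\mathbb Z_3$ and each variable lies in exactly one constraint of each color. Consider an old variable with $h\ge1$ occurrences, indexed by $r\in\mathbb Z_h$. Replace it by variables $w_{r,0},w_{r,1},w_{r,2},\bar w_r,\bar w'_r$ for $r\in\mathbb Z_h$. Copy every old constraint once in each color $j$, using $w_{r,j}$ for the $r$th occurrence. For each $r$, add the following constraints:
\[
\begin{array}{c|ccc}
 &\text{color }0&\text{color }1&\text{color }2\\\hline
\text{through }\bar w_r&\{w_{r,2},\bar w_r\}&\{w_{r,0},\bar w_r\}&\{w_{r,1},\bar w_r\}\\
\text{through }\bar w'_r&\{w_{r,1},\bar w'_r\}&\{w_{r+1,2},\bar w'_r\}&\{w_{r,0},\bar w'_r\}
\end{array}
\]
They hold exactly when all the $w_{r,j}$ have a common value and all the $\bar w_r,\bar w'_r$ have the opposite value. So the solutions of the old and new systems correspond bijectively. Each new variable lies in exactly one constraint of each color, and all three colors have the same number $u$ of constraints. Let $V$ be the set of new variables. The port $v_{p,a}$ is the variable that stands for $\xi^1_{p,a}$ in the color-$0$ copy of $K_p$.

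\paragraph{From constraints to numbers}
Number the constraints of each color from $1$ to $u$, and put $R=3u+7$. For the constraint $K$ with color $j\in\{0,1,2\}$ and number $\nu$, let
\[
\tau(K)=R^5+\nu R^{j+1}.
\]
Create $|K|-1$ \emph{false items} of size $\tau(K)$ and one \emph{true item} of size $\tau(K)+\delta_j$, where $(\delta_0,\delta_1,\delta_2)=(1,1,-2)$. There are $3|V|$ items, and their sizes are the numbers $\tau_i$. Put $b_v=\sum_{K\ni v}\tau(K)$. The totals agree because $u(\delta_0+\delta_1+\delta_2)=0$. All numbers are $O(R^5)=\poly(s)$. Let $I_p$ be the set of items of the color-$0$ copy of $K_p$, and let $i_p$ be its true item.

Given a solution of the system, send the true item of each constraint to its true variable, and one false item to each of its other variables. Each variable receives three true items or three false items, one of each color. So this is a packing.

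Conversely, consider a packing and a site $v$. Item sizes lie in $[R^5,R^5+R^4)$, and $b_v$ lies in $[3R^5,3R^5+3R^4)$. So $v$ receives exactly three items. The offsets $\delta_j$ of its true items have a sum in $[-6,3]$ that is divisible by $R$, and this sum is therefore zero. Since $3u<R$, adding the three numbers $\tau(K)$ in base $R$ produces no carries. The digits of $b_v$ at $R$, $R^2$ and $R^3$ are all nonzero. Hence $v$ receives one item of each color, and these digits show that the items belong to the three constraints containing $v$. A subcollection of $1,1,-2$ sums to zero only if it is empty or complete. Thus the three items are all true or all false, and we give $v$ that truth value.

The items of each constraint go to its variables, one to each, and exactly one of them is true. We have therefore obtained a solution of the system. It describes an accepted input of the circuit, with some $y\in L$. The true variable of the color-$0$ copy of $K_p$ is $v_{p,y(p)}$, and this variable receives $i_p$. All claims of the lemma follow.\qed

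\subsection{Proof of Lemma~\ref{lem:or}}\label{app:or}
The first step is the covering argument of \cite{drucker15,dell14}. The second deals with the helper's replies by placing sample transcripts in the advice.

\paragraph{Covering the no-instances}
For a set $G\subseteq\{0,1\}^s$ with $|G|<t$, let $P_G$ be the distribution of the transcript when the input is a uniformly random subset $A\subseteq G$. For $y\notin G$, let $P_{G,y}$ be its distribution on the input $A\cup\{y\}$. Say that $G$ \emph{covers} $y$ if $y\in G$, or if $P_G$ and $P_{G,y}$ have total variation distance at most $1/100$.

We claim that every set $E$ of $t$ strings has a member $y$ that is covered by $E\setminus\{y\}$. Run the protocol on a uniformly random $A\subseteq E$. The algorithm's messages determine the transcript, so its entropy is at most $(t/10^5+1)\ln2\le2t/10^5$ nats. The $t$ membership bits of $A$ are independent. Hence one of them, say that of $y$, has mutual information at most $2/10^5$ with the transcript. If the two conditional distributions are at distance $\Delta$, each is at distance $\Delta/2$ from their average. Pinsker's inequality then bounds the mutual information below by $\Delta^2/2$. So $\Delta\le1/100$, as claimed.

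Let $U$ be a set of $u\ge t$ no-instances of length $s$. Apply the claim to every $t$-subset of $U$ and average. Some $(t-1)$-subset of $U$ covers at least $\binom ut/\binom u{t-1}=(u-t+1)/t$ other members of $U$. Including its own members, it covers at least $u/t$ of them. If $|U|<t$, then $U$ covers itself. Repeatedly removing covered strings gives a list $\mathcal G$ of at most $ts+1$ sets of no-instances that together cover all no-instances of length $s$.

\paragraph{Certifying a no-instance}
For $G\in\mathcal G$, $y\notin G$ and a transcript $\omega$, let $N_{G,y}(\omega)$ be the probability that the protocol, on input $A\cup\{y\}$ with $A\subseteq G$ uniform, produces $\omega$ and answers ``no''.

If $y\in L$, then $\sum_\omega N_{G,y}(\omega)\le1/100$. Consequently,
\begin{equation}\label{eq:yes}
\Pr_{\omega\sim P_G}\big[N_{G,y}(\omega)\le P_G(\omega)/4\big]\ge0.96 .
\end{equation}
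If $y\notin L$ and $G$ covers $y$, then $\sum_\omega(P_G(\omega)-N_{G,y}(\omega))^+\le2/100$, by the bounds on the variation distance and on the error. Consequently,
\begin{equation}\label{eq:no}
\Pr_{\omega\sim P_G}\big[N_{G,y}(\omega)\ge P_G(\omega)/2\big]\ge0.96 .
\end{equation}
For each $G$, draw $O(s)$ independent transcripts from $P_G$. By Hoeffding's inequality and a union bound over the $2^s$ strings, we can fix them so that a strict majority satisfies the event in \eqref{eq:yes} or \eqref{eq:no} for every $y$ to which that bound applies. The advice consists of the protocol's own advice, the list $\mathcal G$, these transcripts, and their exact probabilities $P_G(\omega)$. The algorithm reads polynomially many reply bits and coins, so the advice has polynomial length.

For a stored transcript $\omega$, the number $N_{G,y}(\omega)$ is the acceptance probability of a circuit that we can construct in polynomial time. The circuit takes $A$ and the coins as input and simulates the algorithm, reading the replies from $\omega$. It accepts if the run produces exactly $\omega$ and answers ``no''. This simulation is faithful because $\omega$ is a genuine transcript and the helper is deterministic.

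The set lower bound protocol of Goldwasser and Sipser \cite{gs86} is an Arthur--Merlin protocol that, given a circuit and a number $p>0$, distinguishes acceptance probability at least $p$ from acceptance probability at most $p/2$. Amplify it and fix Arthur's coins as further advice. We obtain a polynomial-time verifier for which a certificate exists whenever $N_{G,y}(\omega)\ge P_G(\omega)/2$, and none exists whenever $N_{G,y}(\omega)\le P_G(\omega)/4$.

Accept $y$ if it belongs to some $G\in\mathcal G$, or if certificates are supplied for a strict majority of the stored transcripts of some $G$. Every no-instance is covered, and so it is accepted by \eqref{eq:no}. A yes-instance belongs to no $G$, and by \eqref{eq:yes} it has no such majority. Thus the complement of $L$ is in $\mathsf{NP/poly}$.\qed

\end{document}
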